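# Asynchronous Consensus with Infinite-Mean Computation Times: Exact Orders of Convergence under Switching Topologies and Random Link Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a linear asynchronous consensus algorithm converges when the computation times have infinite mean. Agent $i$ updates at the points of an independent power-law renewal process with tail index $\beta_i\in(0,1)$. A finite ergodic Markov chain switches the topology, and the union $G$ of the topologies is strongly connected. The step-size is fixed, and there is no additive noise. Give agent $i$ the weight $1-\beta_i$, and delete one agent so as to minimize the largest weight $D$ of a strongly connected component of what remains of $G$. Let $L_n$ be the logarithm of the factor by which the disagreement has shrunk at time $n$. For independent link gains with bounded densities, the following orders hold in probability. (1) If $D<1$, then $L_n$ has exact order $n^{1-D}$. (2) If $D>1$, the order is $\log n$. (3) If $D=1$, it is $\log^2n$, $\log n\log\log n$, or $\log n$, according as the best deletion leaves one, two, or more components of weight one. In particular, additional links never improve the order, and switching between two fast topologies can reduce stretched exponential convergence to a power law. The lower bounds on $L_n$ also hold for deterministic gains. An example shows that the upper bounds need some nondegeneracy.

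**Key words.** asynchronous algorithm, consensus, switching topology, random computation time, heavy tail, renewal process

**AMS subject classifications.** 60K05, 60K35, 62L20, 93E15

## 1. Introduction

This paper studies consensus algorithms whose agents are occasionally silent for very long periods. Yin, Yuan, and Wang [14] introduced a model in which each agent computes on its own renewal clock while a Markov chain switches the network. In their limit equations, the drift of an agent is divided by its mean computation time. Congestion and repeated outages, however, are often modeled by waiting times of infinite mean, and then those equations give no information. We ask how fast the agents agree in that case, and which topologies are good.

Geometric convergence is classical when the gaps between updates are bounded [12], and Poisson clocks are treated in [2, 6]. Convergence with unbounded gaps is studied in [3, 8]. Rates for growing connectivity windows and for vanishing link probabilities appear in [4, 10]. Voter models with power-law interevent times were investigated in [11].

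The closest rigorous work that we know is that of Fontes, Gomes, and Sanchis [7], on a contact process with heavy-tailed recoveries at $r$ sites. They prove survival when $r(1-\beta)>1$ by letting the infection move among sites whose clocks are silent. We use the same idea. Their thresholds depend only on the number of sites, whereas ours depend on the structure of the graph. The quantity $\sum(1-\beta_i)$ is also familiar from intersections of renewal processes [1]. We know of no earlier determination of the order of convergence of consensus with infinite-mean clocks.

The mechanism is as follows. While an agent $v$ is silent, it acts as a leader. To approach its value, the members of each strongly connected component $C$ of $G-v$ must take turns many times. The number of turns they can take is governed by $d(C)=\sum_{i\in C}(1-\beta_i)$. This leads to the parameter
$$D=\min_v\ \max_{C}\ d(C).$$
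When $D=1$, let $\kappa$ be the least number of components of weight one left by a minimizing $v$. Under assumptions (A1)–(A4) below, which include independent link gains with bounded densities, the logarithmic error reduction $L_n$ has the following exact order in probability.

| Case | Order of $L_n$ |
|---|---|
| $D<1$ | $n^{1-D}$ |
| $D=1$, $\kappa=1$ | $\log^2 n$ |
| $D=1$, $\kappa=2$ | $\log n\,\log\log n$ |
| $D=1$, $\kappa\ge3$, or $D>1$ | $\log n$ |

The result has several consequences. (1) The order depends on the topologies only through their union, and it does not depend on the step-size or the switching rate. (2) Adding links never improves it. With a common index $\beta$, stars and directed rings of every size have order $n^\beta$, while large complete graphs have order $\log n$. (3) Counting the rounds in which all agents update, which is the usual way to analyze asynchronous iterations, does not find the rate. On a large star there are only $O(\log n)$ such rounds on average.

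The lower bounds on $L_n$ use the standard representation by backward random walks; see, for example, [6]. For the upper bounds, we show that the disagreement survives along two disjoint backward routes, losing a bounded amount of its logarithm per update on average. This is a quantitative relative of the link between disjoint paths and generic rank [13]. Menger's theorem then reduces the search for two routes to the problem of avoiding one agent.

Section 2 sets up the model, and section 3 treats $D\ne1$. Section 4 treats $D=1$ and updates that are published one tick late. Section 5 gives examples, and section 6 lists open issues. The renewal estimates are proved in an appendix.

## 2. Formulation

All intervals consist of integers. The letters $c$ and $K$ denote positive constants that depend only on the model and may change between appearances. We write $f\asymp g$ for $cg\le f\le Kg$.

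Let $V=\{1,\dots,r\}$ with $r\ge2$. For each $\ell$ in a finite set $\mathcal M$, let $G(\ell)$ be a directed graph on $V$ without loops. An arc $(i,j)$ means that $i$ observes $j$. Put $G=\bigcup_\ell G(\ell)$. The clock of agent $i$ is the set $\tau^i$ of renewal times
$$\tau^i_0=0,\qquad \tau^i_{k+1}=\tau^i_k+Y^i_k. \tag{2.1}$$
Agent $i$ *ticks* at $n$ if $n\in\tau^i$, and it *sleeps* through an interval containing none of its ticks. Given the regime $\alpha_n$, the arc $(i,j)$ is *available* at $n$ if $i$ ticks at $n$ and $(i,j)\in G(\alpha_n)$. Starting from a fixed nonconstant $x_0\in\mathbb R^r$, the algorithm is
$$x^i_n=x^i_{n-1}+\mu\sum_{j:\,(i,j)\text{ available at }n} g^{ij}_n(\alpha_n)\,(x^j_{n-1}-x^i_{n-1}),\qquad n\ge1. \tag{2.2}$$
We use the following conditions.

**(A1)** The regimes $\alpha_n$ form an irreducible aperiodic Markov chain on $\mathcal M$, and $G$ is strongly connected.

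**(A2)** The $Y^i_k$ are positive integers, independent of one another and of the regimes. Their law $f_i(n)=P(Y^i_k=n)$ does not depend on $k$, is positive for all $n\ge1$, and satisfies $f_i(n)\sim\lambda_i n^{-1-\beta_i}$ with $\lambda_i>0$ and $0<\beta_i<1$.

**(A3)** The family of gains $g^{ij}_n(\ell)$ is independent of the clocks and the regimes. The gains lie in $[\underline g,\bar g]\subset(0,\infty)$, and $0<\mu r\bar g<1$.

**(A4)** The gains are mutually independent and have uniformly bounded densities, except that prescribed pairs of opposite arcs may share a gain, $g^{ij}_n(\ell)=g^{ji}_n(\ell)$.

*Remark 2.1.* (a) Condition (A1) covers the transition matrix $I+\varepsilon Q$ of [14] for every small $\varepsilon>0$. The individual topologies need not be connected.

(b) In (2.2) an agent observes and adjusts at the same tick, as described in the introduction of [14]. The formal recursion of that paper publishes the result at the next tick. That version is treated in section 4.2.

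(c) If additive noise is included, the difference of two runs with the same random inputs solves (2.2). The results then describe how fast the initial disagreement is forgotten.

By (A3), $x_n=A_nx_{n-1}$ for a stochastic matrix $A_n$ whose entries on the diagonal and on available arcs are at least $c$. Hence, with $\operatorname{osc}(x)=\max_{i,j}|x^i-x^j|$, the sequence
$$L_n=\log\frac{\operatorname{osc}(x_0)}{\operatorname{osc}(x_n)}$$
is nondecreasing. We write $L_n\succeq a_n$ if for every $\eta>0$ there is a $K_\eta$ such that $P(L_n\ge a_n/K_\eta)\ge1-\eta$ for all large $n$. The relation $L_n\preceq a_n$ is defined in the same way with the event $\{L_n\le K_\eta a_n\}$. If both hold, $L_n$ has *exact order* $a_n$.

Let $\mathcal C(v)$ be the set of strongly connected components of $G-v$, singletons included. Define
$$d(C)=\sum_{i\in C}(1-\beta_i),\qquad D(v)=\max_{C\in\mathcal C(v)}d(C),\qquad D=\min_{v\in V}D(v). \tag{2.3}$$
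If $D=1$, also define
$$\kappa=\min_{v:\,D(v)=1}\#\{C\in\mathcal C(v):d(C)=1\}. \tag{2.4}$$

## 3. Asymptotic properties: $D\neq1$

This section settles the noncritical cases. Its lemmas hold for every $D$ and are used again in section 4. Conditions (A1)–(A3) are in force throughout.

### 3.1. Basic properties

We begin with two reductions. All our orders satisfy $a_{2n}\asymp a_n$, so by monotonicity it suffices to consider $n=2^H$. Also, the law of the regimes is at most $K$ times their stationary law, so we may assume that they are stationary. The reversed sequence is then Markov as well. Fix $b\ge2$ such that
$$P(\alpha_{n'}=\ell'\mid\alpha_n=\ell)\ge c\quad\text{for all }\ell,\ell'\text{ whenever }|n-n'|\ge b. \tag{3.1}$$

Call $I_k=(2^k,2^{k+1}]$ the $k$th *window*. Let $\mathcal F_k$ be generated by the ticks and regimes up to time $2^{k-1}$. It therefore records the windows $I_j$ with $j\le k-2$.

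**Lemma 3.1.** *The following hold for all large $k$ and every agent $i$.*

(a) *$P(A\mid\mathcal F_k)\asymp P(A)$, uniformly over events $A$ determined by the ticks of all agents in $I_k$.*

(b) *Agent $i$ sleeps through $I_k$ with probability at least $c$.*

(c) *Given any history up to the end of the first quarter of $I_k$, agent $i$ sleeps through the second half with probability at least $c$. Also, with unconditional probability at least $c$, it sleeps through the first half and ticks at least $c2^{\beta_ik}$ times in the second.*

For a nonempty $C\subset V$, a *$C$-round* is an interval in which every member of $C$ ticks. Let $R_C(I)$ be the largest number of disjoint $C$-rounds in $I$.

**Lemma 3.2.** *Let $I$ be a dyadic subinterval of $I_k$ of length at least $2^k/(8r)$, and put $\delta=d(C)$. The following hold for large $k$.*

(a) *$ER_C(I)$ is at most $K2^{(1-\delta)k}$, $Kk$, or $K$, according as $\delta<1$, $\delta=1$, or $\delta>1$.*

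(b) *For each fixed $N$, $P(R_C(I)\ge N)\ge c_N>0$ once $k$ is large in terms of $N$. If $\delta<1$, then $P(R_C(I)\ge c2^{(1-\delta)k})\ge c$.*

(c) *If $\delta=1$, then $P(R_C(I)\ge y)\le Ky^{-1/2}$ for all $y\ge1$, and $P(R_C(I)\ge y)\ge cy^{-1/2}$ for $1\le y\le ck^2$.*

Both lemmas are proved in the appendix.

### 3.2. Convergence

Given the matrices $A_t$, the *backward walk* draws $X_{t-1}$ from row $X_t$ of $A_t$. Then $x^i_n$ is the mean of $x_0^{X_0}$ for the walk started at $X_n=i$. We call $t$ a *step* of the walk if agent $X_t$ ticks at $t$, whether the walk moves or holds.

**Lemma 3.3.** *Fix $v\in V$. Condition on the clocks, the gains, the regimes after time $n$, and the walk at times $t\ge n$. The probability that the walk makes $N$ further steps without visiting $v$ is at most $Ke^{-cN}$.*

*Proof.* Suppose that $X_n=i\ne v$. Let $(i,j)$ be the first arc of a shortest path to $v$ in $G$, and consider the next $b$ ticks of $i$ in backward time. By (3.1), the arc is available at the last of them with probability at least $c$. Given any such regime sequence, the walk holds $b-1$ times and then crosses with probability at least $c$. If fewer than $b$ ticks remain, it holds at all of them with probability at least $c$ and never steps again.

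Repeat this along the path. With probability at least $c$, the walk visits $v$ within $rb$ steps or makes fewer than $rb$ steps altogether. Given the clocks and gains, $(X_t,\alpha_{t+1})$ is Markov in backward time, so the estimate can be iterated. ∎

**Theorem 3.4.** *Under* (A1)–(A3), *$L_n\succeq\log n$ for every $D$, and $L_n\succeq n^{1-D}$ if $D<1$.*

*Proof.* (a) *Contraction in one window.* Fix $v$ with $D(v)=D$. Number the members of $\mathcal C(v)$ as $C_1,\dots,C_q$ so that no arc of $G-v$ decreases the index. In the first quarter of $I_k$, choose disjoint dyadic intervals $J_1,\dots,J_q$ of length at least $2^k/(8r)$, numbered from the latest to the earliest. Define
$$S_k=\mathbf 1\{v\text{ sleeps through }I_k\}\,\min_{p\le q}R_{C_p}(J_p), \tag{3.2}$$
with $S_k=0$ for small $k$.

A walk that avoids $v$ throughout $[2^k,2^{k+1}]$ makes at least $S_k$ steps in $I_k$. To see this, let $e_p$ be the index of its component just after it has traversed $J_p$. Take the least $p$ with $e_p\le p$, which exists because $e_q\le q$. The index is at least $p$ when the walk enters $J_p$, so the walk stays in $C_p$ throughout $J_p$. It must then make a step in every $C_p$-round in $J_p$.

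If $S_k>0$, a walk that does visit $v$ stays there down to time $2^k$. By Lemma 3.3, the conditional probability that $X_{2^k}\ne v$ is therefore at most $Ke^{-cS_k}$.

(b) *Combining windows.* Start walks from $i$ and $j$ at time $2^H$. Given the matrices, let them move independently until they meet and together afterward. Then $|x^i_{2^H}-x^j_{2^H}|$ is at most $\operatorname{osc}(x_0)$ times the conditional probability that they never meet.

Apply (a) to both walks in successive windows. For a large enough constant $N_0$, the factor $K$ can be absorbed whenever $S_k\ge N_0$. Summing over $i,j$ gives
$$E[e^{-L_{2^H}}\mid\text{clocks}]\le r^2e^{-c\Sigma_H},\qquad \Sigma_H=\sum_{k<H}S_k\mathbf 1\{S_k\ge N_0\}.$$
By Markov's inequality,
$$P(L_{2^H}\le c\Sigma_H-y)\le r^2e^{-y}. \tag{3.3}$$

(c) *The size of $\Sigma_H$.* The sets $\{v\},C_1,\dots,C_q$ have independent clocks. Hence Lemma 3.1(a),(b) gives
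$$P(S_k\ge y\mid\mathcal F_k)\ge c\prod_{p\le q}P(R_{C_p}(J_p)\ge y). \tag{3.4}$$
For $y=N_0$ the right side is at least $c$, by Lemma 3.2(b). Comparing the large even values of $k$ with independent trials shows that $\Sigma_H\ge cH$ with probability tending to one.

If $D<1$, the right side of (3.4) is also at least $c$ for $y=c2^{(1-D)k}$. Using $k=H-2,H-4,\dots,H-2j$, we get, for fixed $j$ and large $H$,
$$P\big(\Sigma_H<c2^{(1-D)(H-2j)}\big)\le(1-c)^j.$$
Both assertions now follow from (3.3). ∎

### 3.3. Persistence of the disagreement

A move $i\to i'$ is *admissible* at time $t$ if $i'=i$ or $(i,i')$ is available at $t$. A *route* is a sequence $\gamma=(\gamma_n,\dots,\gamma_0)$ in which $\gamma_t\to\gamma_{t-1}$ is admissible at every $t$. Its *cost* $|\gamma|$ is its number of steps, that is, the number of $t\in[1,n]$ at which $\gamma_t$ ticks. Put
$$\Lambda_n=\min\{|\gamma|+|\gamma'|:\ \gamma_t\ne\gamma'_t\text{ for all }0\le t\le n\}.$$
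This quantity depends only on the clocks and the regimes.

**Lemma 3.5.** *Assume* (A4). *Then $L_n\le\Xi+\Theta_n$, where $\Xi$ is almost surely finite and does not depend on $n$, $\Theta_n\ge0$, and $E\Theta_n\le KE\Lambda_n$.*

*Proof.* Condition on the clocks and the regimes. Take $i\ne j$ and admissible moves $i\to i'$, $j\to j'$ at time $t$. Given the earlier gains,
$$x^i_t-x^j_t=z_0+\sum_e z_eg_e,\qquad z_0=x^i_{t-1}-x^j_{t-1},$$
where the $g_e$ are at most $2r$ independent gains. If $i'\ne i$, the gain of $(i,i')$ has coefficient $\mu(x^{i'}_{t-1}-x^i_{t-1})$. The coefficient is doubled if $i'=j$ and both updates use that gain. The same holds for $j$ with the opposite sign. Thus
$$z^*:=\max\{|z_0|,\max_e|z_e|\}\ge c\,|x^{i'}_{t-1}-x^{j'}_{t-1}|.$$

Suppose that $z^*>0$, and put $\theta=\min\{1,1/(4r\bar g)\}$. If some $|z_e|\ge\theta z^*$, the density bound for $g_e$ gives
$$P(|x^i_t-x^j_t|\le sz^*)\le Ks\quad\text{for all }s>0.$$
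Otherwise $|z_0|=z^*$ and $|x^i_t-x^j_t|\ge z^*/2$, so the same bound holds. Integrating it yields
$$E\log^+\frac{|x^{i'}_{t-1}-x^{j'}_{t-1}|}{|x^i_t-x^j_t|}\le K, \tag{3.5}$$
where a ratio with zero numerator is read as zero. In particular, almost surely, $x^{i'}_{t-1}\ne x^{j'}_{t-1}$ implies $x^i_t\ne x^j_t$.

Taking $i'=i$ and $j'=j$, we see that the partition of $V$ into classes of equal states can only become finer. It eventually stabilizes, with at least two classes. Suppose that a final class has two members. By strong connectivity, some arc $(i,i')$ leaves that class. By (3.1), this arc is available infinitely often, and it then separates $i$ from any other member $j$ of the class. This is a contradiction. So all states are distinct from some finite time $T$ on.

Let $\gamma,\gamma'$ attain $\Lambda_n$, and put
$$\Delta_t=|x_t^{\gamma_t}-x_t^{\gamma'_t}|,\qquad \Theta_n=\sum_{t=1}^n\log^+(\Delta_{t-1}/\Delta_t).$$
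We have $\Delta_t=\Delta_{t-1}$ unless $t$ is a step of one of the routes. Hence (3.5) gives $E\Theta_n\le KE\Lambda_n$. For $n\ge T$ we have $\operatorname{osc}(x_n)\ge\Delta_Te^{-\Theta_n}$, and for $n<T$ we have $L_n\le L_T$. The lemma follows with
$$\Xi=\log\big(\operatorname{osc}(x_0)/\min_{i\ne j}|x^i_T-x^j_T|\big).\qquad ∎$$

**Lemma 3.6.** *Suppose that for each $v\in V$ we are given two routes, possibly equal, that are never at $v$ at the same time. Then $\Lambda_n$ is at most the total cost of these $2r$ routes.*

*Proof.* Regard each route as a directed path through the nodes $(\gamma_t,t)$, and form the union of these paths. Every node $(v,t)$ is missed by one of them, so no single node separates level $n$ from level $0$.

Menger's theorem [9, Theorem 9.1] states that the largest number of vertex-disjoint directed paths between two sets equals the least size of a separating set. The union therefore contains two disjoint paths from level $n$ to level $0$. These are routes, and together they use each node at most once. ∎

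We now construct cheap routes. Let $C$ induce a strongly connected subgraph of $G$. Starting from the late end of $I_k$, repeatedly cut off the shortest possible $C$-round, until what remains is not a $C$-round. This gives at most $R_C(I_k)+1$ pieces. In each piece some member of $C$ ticks at most once. Choose one, and call it the *refuge* of the piece.

The *$C$-strategy* acts as follows in each piece. Outside $C$, it follows a shortest path to $C$, using a next arc fixed in advance for every agent. Inside $C$, it follows a shortest path within $C$ to the refuge, and then holds. It crosses the required arc as soon as that arc is available, and holds otherwise. Once in $C$, it never leaves. Let $W_C(k)$ be its largest cost in $I_k$ over all starting agents.

**Lemma 3.7.** $E[W_C(k)\mid\text{clocks}]\le K(1+R_C(I_k))$.

*Proof.* The pieces depend only on the clocks. In one piece the strategy waits for at most $2r$ arcs and makes at most one step at the refuge. By (3.1), each block of $b$ steps spent waiting produces a crossing with conditional probability at least $c$. So the expected cost of a piece is at most $K$. Sum over the pieces and the starting agents. ∎

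**Theorem 3.8.** *Assume* (A1)–(A4). *Then $L_n$ has exact order $n^{1-D}$ if $D<1$, and exact order $\log n$ if $D>1$. If $D=1$, then $L_n\preceq\log^2n$.*

*Proof.* For each $v$, choose $C\in\mathcal C(v)$ with $d(C)=D(v)\ge D$. Start in $C$ at time $2^H$, use the $C$-strategy in $I_{H-1},\dots,I_0$, and hold at time 1. This route avoids $v$. By Lemmas 3.7 and 3.2(a), its expected cost is at most
$$K2^{(1-D(v))H},\qquad KH^2,\qquad\text{or}\qquad KH, \tag{3.6}$$
according as $D(v)<1$, $D(v)=1$, or $D(v)>1$. Lemmas 3.6 and 3.5 and Markov's inequality give the upper bounds on $L_n$. Theorem 3.4 gives the lower bounds. ∎

## 4. Critical networks ($D=1$) and lagged updates

### 4.1. Critical networks

When $D=1$, the variable $S_k$ has a tail of order $y^{-\kappa/2}$ up to $y$ of order $k^2$. The sum of these variables behaves differently for $\kappa=1$, $\kappa=2$, and $\kappa\ge3$.

**Theorem 4.1.** *Let $D=1$. Put $a_n=\log^2n$ if $\kappa=1$, $a_n=\log n\log\log n$ if $\kappa=2$, and $a_n=\log n$ if $\kappa\ge3$. Under* (A1)–(A3), *$L_n\succeq a_n$. If* (A4) *also holds, then $L_n$ has exact order $a_n$.*

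*Proof.* (a) *Lower bounds.* The case $\kappa\ge3$ is contained in Theorem 3.4. Otherwise choose $v$ in (3.2) to attain (2.4). By (3.4) and Lemma 3.2(b),(c),
$$P(S_k\ge y\mid\mathcal F_k)\ge cy^{-\kappa/2},\qquad 1\le y\le ck^2 .$$
We apply this to the even $k\in[H/2,H)$.

If $\kappa=1$, then for small fixed $\eta$ and large $H$,
$$P(\Sigma_H<\eta H^2)\le\big(1-c\eta^{-1/2}/H\big)^{H/5}\le e^{-c\eta^{-1/2}} .$$

If $\kappa=2$, put $\xi_k=\min\{S_k,H\}\mathbf 1\{S_k\ge N_0\}$. Then $E[\xi_k\mid\mathcal F_k]\ge c\log H$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$E[e^{-\xi_k/H}\mid\mathcal F_k]\le1-cH^{-1}\log H .$$
Thus $Ee^{-\Sigma_H/H}\le H^{-c}$, so $\Sigma_H\ge cH\log H$ with probability tending to one. In both cases (3.3) gives $L_n\succeq a_n$.

(b) *Windows for changing components.* By Theorem 3.8, only the upper bounds for $\kappa\ge2$ remain. By Lemmas 3.5 and 3.6, it suffices to find, for each $v$, two routes of expected cost at most $Ka_{2^H}$ that are never at $v$ together. If $D(v)>1$, this follows from (3.6).

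Let $D(v)=1$, and fix a family $\mathcal C\subset\mathcal C(v)$ of $\min\{\kappa,3\}$ components of weight one. The routes will move between these components. They may pass through $v$ when doing so, but in different windows.

List the arcs of $G$ and repeat the list $2r$ times. Call the resulting arcs $(i_h,j_h)$, $1\le h\le w$, and choose regimes $\ell_h$ with $(i_h,j_h)\in G(\ell_h)$. Suppose that $I_k$ contains times $t_1>\dots>t_w$, at least $b$ apart, with $t_h\in\tau^{i_h}$. Then *mark* one such sequence, by a rule that uses only the ticks in $I_k$. Call $k$ *good* if a sequence is marked and $\alpha_{t_h}=\ell_h$ for all $h$.

In a good window, the $C$-strategy reaches $C$ from any start, because it advances during each pass through the list. A sequence can be marked whenever $R_V(I_k)\ge bw$. So Lemmas 3.1(a) and 3.2(b) and (3.1) give a constant $k_0$ such that
$$P(k\text{ is good}\mid\mathcal F_k)\ge c,\qquad k\ge k_0. \tag{4.1}$$

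Let $\mathcal G$ be generated by the clocks and by the regimes at the marked times of $I_0,\dots,I_{H-1}$. Given the clocks, $W_C(k)$ depends only on the regimes in $I_k$. By the Markov property, the only marked regimes that affect its conditional law are those in $I_k$ and the nearest one on each side.

The positive entries of all powers of the transition matrix are bounded away from zero. Hence every possible assignment of these at most $w+2$ regimes has probability at least $c$. Lemma 3.7 now gives
$$E[W_C(k)\mid\mathcal G]\le K(1+R_C(I_k)). \tag{4.2}$$

(c) *The two routes.* Let $k_1>k_2>\cdots$ be the good indices below $H$. For the route $\gamma$, divide the sequence $H-1,\dots,0$ into stretches that begin at $H-1$ and at $k_1,k_3,\dots$. On a stretch $U$, use the strategy of the component $C\in\mathcal C$ that minimizes $\sum_{k\in U}R_C(I_k)$. Start inside the component chosen for the first stretch, and hold at time 1. Define $\gamma'$ in the same way with $k_2,k_4,\dots$.

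The route $\gamma$ can be at $v$ only at times in $(2^k,2^{k+1})$ with $k\in\{k_1,k_3,\dots\}$. The same holds for $\gamma'$ with $k_2,k_4,\dots$. So they are never at $v$ together.

The stretches and their components are $\mathcal G$-measurable. For an interval of indices $U$, let $B_U$ be the event that $U$ contains at most two good indices. Every stretch has this property. By (4.2), the expected cost of either route is at most
$$KH+K\sum_U E\Big[\mathbf 1_{B_U}\min_{C\in\mathcal C}\sum_{k\in U}R_C(I_k)\Big],$$
where $U$ runs over all intervals in $[0,H)$. Bounding each inner sum by $|U|$ times its largest term, we see that this is at most
$$KH+K\sum_U|U|\sum_{(k_C)\in U^{\mathcal C}}E\Big[\mathbf 1_{B_U}\min_{C\in\mathcal C}R_C(I_{k_C})\Big]. \tag{4.3}$$

(d) *A joint tail bound.* We claim that
$$P\big(B_U,\ R_C(I_{k_C})\ge y\text{ for all }C\in\mathcal C\big)\le Ke^{-c|U|}\prod_{C\in\mathcal C}P(R_C(I_{k_C})\ge y). \tag{4.4}$$
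Let $U'$ consist of the even $k\in U$ with $k\ge k_0$ that are at distance at least two from every $k_C$. Then $|U'|\ge|U|/2-K$, and
$$\mathbf 1_{B_U}\le4\prod_{k\in U'}2^{-\mathbf 1\{k\text{ is good}\}}.$$
Group together those $k_C$ that are not separated by an element of $U'$. Now take conditional expectations successively, starting with the latest factor.

By (4.1), each $k\in U'$ contributes a factor at most $1-c$. For a group with least index $k$, condition on $\mathcal F_k$. The events in the group involve disjoint sets of clocks, so they are conditionally independent. By Lemma 3.1(a) and the tower property, each has conditional probability at most $K$ times its probability. A group preceding all of $U'$ needs no conditioning. There are at most three groups, and (4.4) follows.

By Lemma 3.2(a),(c), $P(R_C(I_k)\ge y)\le K\min\{y^{-1/2},H/y\}$ for all $k<H$. For small $k$ this is immediate from $R_C(I_k)\le2^k$. Hence the sum over integers $y\ge1$ of the product in (4.4) is at most $K\log H$ if $|\mathcal C|=2$, and at most $K$ if $|\mathcal C|=3$.

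Finally, $\sum_U|U|^4e^{-c|U|}\le KH$. So (4.3) is at most $KH\log H$ if $\kappa=2$, and at most $KH$ if $\kappa\ge3$. ∎

### 4.2. Lagged updates

In the formal recursion of [14], the result of a computation becomes visible at the next tick. To describe this, give agent $i$ a published register $x^i$ and a pending register $y^i$. When $i$ ticks at $n\ge1$, set
$$x^i_n=y^i_{n-1},\qquad y^i_n=x^i_n+\mu\sum_{j:\,(i,j)\text{ available at }n}g^{ij}_n(\alpha_n)(x^j_n-x^i_n). \tag{4.5}$$
Otherwise both registers are unchanged. Define $L_n$ using the oscillation of all $2r$ registers. It is again nondecreasing.

**Theorem 4.2.** *Suppose that the $2r$ initial values are distinct and that $D\ge\max_i(1-\beta_i)$. Then Theorems 3.4, 3.8, and 4.1 hold for* (4.5), *under their respective assumptions.*

The condition on $D$ is automatic when the tail indices are equal or $D\ge1$.

*Proof.* Walks and routes now move on registers. At a tick $t$ of agent $i$, the register $x^i$ leads to $y^i$. The register $y^i$ leads to itself or across an available arc $(i,j)$. A crossing arrives at $y^j$ if $j$ ticks at $t$, and at $x^j$ otherwise. Count both moves within agent $i$ as holds. The only new restriction is then that one hold may be required before a crossing. Since $b\ge2$, the proofs of Lemmas 3.3 and 3.7 are unchanged.

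For the lower bounds, let $I'$ and $I''$ be the first and second halves of $I_k$. Replace (3.2) by
$$S_k=\mathbf 1\{v\text{ sleeps through }I',\text{ all others through }I''\}\ \min\Big\{|\tau^v\cap I''|,\ \min_pR_{C_p}(J_p)\Big\}.$$
Suppose that $S_k>0$. A walk cannot enter agent $v$ during $I''$. By Lemma 3.3 with any other target, a walk that starts at $v$ leaves it during $I''$, except with probability $Ke^{-cS_k}$. During $I'$ it then reaches $v$, with an exception of the same size. It enters the register $x^v$, because $v$ is asleep, and stays there. This proves (3.3).

Lemma 3.1(a),(c) gives (3.4) for $y\le c2^{\beta_vk}$. Since $\beta_v\ge1-D$, this range contains all the values of $y$ that were used.

For the upper bounds, the difference of two registers at time $t$ is again affine in the gains. Its constant term is the difference of the registers reached by holding. The coefficient attached to a crossing is $\pm\mu(x^j_t-x^i_t)$, or twice that when the gain is shared. Here $x^j_t-x^i_t$ is the difference between the values reached by crossing and by holding. So (3.5) holds, and Lemma 3.5 follows with $T=0$.

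Lemma 3.6 applies with nodes (register, time). In a good window the strategy advances at least once in every two passes through the list, and there are $2r$ passes. The remaining arguments are unchanged. ∎

## 5. Illustrative examples

In this section (A1)–(A3) hold and all tail indices equal $\beta$.

*Example 5.1 (more links, slower consensus).* Assume (A4). For an undirected star or a directed ring, $D=1-\beta$, so $L_n$ has exact order $n^\beta$ for every $r$. For a complete graph or an undirected ring, $D=(r-1)(1-\beta)$. The order is then $\log n$ as soon as $r>1+1/(1-\beta)$.

In general, new arcs can only merge components. So $D$ cannot decrease, and $\kappa$ cannot decrease while $D$ stays equal to one. Hence new arcs never improve the order.

*Example 5.2 (switching between two stars).* Assume (A4), and let $r>1+1/(1-\beta)$. Let $G(1)$ and $G(2)$ be the undirected stars on $V$ centered at agents 1 and 2. Either topology alone gives the order $n^\beta$. Their union stays connected after any one agent is deleted, so $D=(r-1)(1-\beta)>1$. Thus switching between them at any fixed positive rate gives the order $\log n$.

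*Example 5.3 (all four orders).* Let $G$ be the undirected path $1,2,\dots,r$, and let $\beta=1/2$.

| $r$ | $D$ | $\kappa$ | Exact order of $L_n$ |
|---|---|---|---|
| $3$ | $1/2$ | | $\sqrt n$ |
| $4$ | $1$ | $1$ | $\log^2n$ |
| $5$ | $1$ | $2$ | $\log n\log\log n$ |
| $\ge6$ | $\ge3/2$ | | $\log n$ |

For (2.2) on a path, condition (A4) is unnecessary if $x_0$ is strictly increasing. Indeed, suppose that $x_{t-1}$ is strictly increasing and $i<j$. Omitting terms outside the path,
$$\begin{aligned}x^j_t-x^i_t\ge{}&(1-2\mu\bar g)(x^j_{t-1}-x^i_{t-1})+A_t(i,i-1)(x^i_{t-1}-x^{i-1}_{t-1})\\&+A_t(j,j+1)(x^{j+1}_{t-1}-x^j_{t-1}).\end{aligned}$$
So $x_t$ is strictly increasing, and the ratio in (3.5) is bounded by a constant. This gives Lemma 3.5, the only place where (A4) was used. In particular, the table holds for constant gains and increasing $x_0$.

*Example 5.4 (the role of (A4)).* Let $G$ be the undirected cycle $1,2,3,4$, with one regime and all gains equal to one. Then $D=3(1-\beta)$. Put $N=\lfloor c2^{\beta k}\rfloor$. By Lemmas 3.1 and 3.2(b), the following has probability at least $c$ given $\mathcal F_k$. In the first half of $I_k$, agents 1 and 3 sleep while 2 and 4 each tick at least $N$ times. In the second half the roles are exchanged.

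On this event, agents 2 and 4 first approach the common value $(x^1+x^3)/2$, and then agents 1 and 3 approach $(x^2+x^4)/2$. The oscillation is multiplied by at most $2(1-2\mu)^N$. Part (c) of the proof of Theorem 3.4 now gives $L_n\succeq n^\beta$, although $D>1$ for $\beta<2/3$. So (A4) cannot simply be dropped from the upper bounds.

## 6. Further remarks

The results give orders in probability for a fixed network, step-size, and switching chain. They do not identify the limit law of $L_n/a_n$ or the dependence of the constants on $\mu$ and $\varepsilon$. We have not treated state-dependent computation times or networks that mix finite-mean and infinite-mean clocks.

Example 5.4 relies on an exact coincidence among the gains. It would be interesting to know whether the upper bounds on $L_n$ hold for almost every choice of constant gains.

## Appendix. Renewal estimates

For one clock, drop the index $i$ and put $d=1-\beta$, $\bar F(n)=P(Y>n)$, and $u(n)=P(n\in\tau)$. Doney's renewal theorem ([5, Theorem B]; see also [1, (2.4)]) states that $f(n)\sim\lambda n^{-1-\beta}$ implies $u(n)\sim\beta\sin(\pi\beta)(\pi\lambda)^{-1}n^{-d}$. Together with (A2), this gives
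$$f(n)\asymp n^{-1-\beta}\quad(n\ge1),\qquad\bar F(n)\asymp(n+1)^{-\beta},\quad u(n)\asymp(n+1)^{-d}\quad(n\ge0).$$

Let $\rho$ be the probability of a tick in $(a,a+m]$, where $a\ge0$ and $m\ge1$. Stopping at the first such tick gives
$$\sum_{n\in(a,a+m]}u(n)\le \rho\sum_{n=0}^mu(n)\le\sum_{n\in(a,a+2m]}u(n).$$
Both outer sums are of order $m(a+m)^{-d}$. Therefore
$$P(\tau\cap(a,a+m]\ne\emptyset)\asymp\Big(\frac m{a+m}\Big)^d. \tag{A.1}$$
Now let $J$ have length $m$, and condition on the clock up to a first tick in $J$. By (A.1), for integers $h\ge1$,
$$\text{the conditional probability of a tick in }J+hm\text{ is }\asymp h^{-d}. \tag{A.2}$$

**Proof of Lemma 3.1.** By independence, it suffices to treat one clock. Put $s=2^{k-1}$, and let $P_a$ be the conditional law given that the last tick in $[0,s]$ is at $a$. The first tick $B$ after $s$ satisfies $P_a(B=n)=f(n-a)/\bar F(s-a)$. Hence
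$$P_a(B\le5s/4)\ge c,\qquad P_a(B=n)\le K/s\quad(n>5s/4). \tag{A.3}$$
For the first bound, sum over the first $\min\{s/4,\,s-a+1\}$ possible values of $B$. Convolving with $u$ shows that $P_a(n\in\tau)\asymp s^{-d}$ for $n\in(3s/2,2s]$.

Let $B'$ be the first tick after $2s$, and decompose according to the last tick in $[0,2s]$. For $t\in I_k=(2s,4s]$,
$$P_a(B'=t)=\sum_{n\in(3s/2,2s]}P_a(n\in\tau)f(t-n)+e_a(t),$$
where
$$0\le e_a(t)\le\max_{0\le n\le3s/2}\frac{f(t-n)}{\bar F(2s-n)}\le\frac Ks.$$
The sum is at least $c/s$. So $P_a(B'=t)\asymp s^{-d}\sum_{n\in(3s/2,2s]}f(t-n)$, an expression that does not involve $a$. Also,
$$P_a(B'>4s)\ge\sum_{n\in(3s/2,2s]}P_a(n\in\tau)\bar F(4s)\ge c.$$
The renewal property at $B'$ proves (a), and the last bound proves (b).

For (c), condition on the history up to the end of the first quarter. As in (A.3), the next tick comes within $s/4$ time units with probability at least $c$. Within a further $s/4$ units, a gap longer than $2s$ begins with probability $\sum_{n=0}^{s/4}u(n)\bar F(2s)\ge c$. This gap covers the second half.

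For the other assertion, sum $u(n)f(n'-n)$ over $n\in(s,2s]$ and $n'$ in the third quarter. This shows that the first tick in $I_k$ falls in the third quarter with probability at least $c$. With probability at least $c$, it is followed by $c2^{\beta k}$ ticks within $2^{k-2}$ time units. This last fact is Lemma 3.2(b) for one clock and the window $I_{k-3}$, whose proof below does not use Lemma 3.1. ∎

**Proof of Lemma 3.2.** Let $|I|=2^p$, so that $k-K\le p\le k$. For $0\le j\le p$, divide $I$ into $2^j$ equal intervals, said to be of *level* $j$. Let $Z_j$ count those that are $C$-rounds, and put $Z_j=0$ for $j>p$. By (A.1), (A.2), and independence, for $j\le p$,
$$EZ_j\asymp2^{(1-\delta)j},\qquad EZ_j^2\le K\,EZ_j\sum_{h=1}^{2^j}h^{-\delta}. \tag{A.4}$$

Map each of a family of disjoint rounds to the smallest dyadic interval containing it. The image is a round. The map is injective, because a round with more than one point contains the two central points of its image. Hence
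$$Z_p\le R_C(I)\le\sum_{j\le p}Z_j, \tag{A.5}$$
and (a) follows.

For (b), fix $j$ with $2^j\ge N$. By (A.1) and repeated use of (A.2) with $h=1$, all intervals of level $j$ are rounds with probability at least $c_N$. If $\delta<1$, then (A.4) gives $EZ_p^2\le K(EZ_p)^2$, and the Paley–Zygmund inequality gives the second assertion.

For (c), let $\delta=1$. We first show that
$$P(Z_j>0)\le K/j,\qquad j\ge1. \tag{A.6}$$
Assume $j\le p$, and extend the level-$j$ division to the right by another $2^j$ intervals. The expected number of rounds among all $2^{j+1}$ intervals is at most $K$.

The event that a given interval $J\subset I$ of level $j$ is the first round of that level is determined by the clocks stopped at their first ticks in $J$. Given this event, (A.2) shows that the next $2^j$ intervals contain at least $c\sum_{h\le2^j}1/h\ge cj$ rounds on average. Summing over $J$ proves (A.6).

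If $Z_j=0$, then $Z_i=0$ for all $i\ge j$. With $j=\lceil\sqrt y\,\rceil$, (A.4)–(A.6) give
$$P(R_C(I)\ge y)\le P(Z_j>0)+y^{-1}\sum_{i<j}EZ_i\le Ky^{-1/2}.$$

For the lower bound, call a dyadic round *terminal* if it has two halves and neither is a round. Distinct terminal rounds are disjoint. Let an interval of level $i<p$ have halves $J_1,J_2$ of length $m$, in time order, and let $J_0$ be the preceding interval of length $m$. For a single clock,
$$P(\text{a tick in }J_1,\text{ none in }J_2)\ge\sum_{n\in J_1}u(n)\bar F(2m)\ge c2^{-id},$$
$$P(\text{a tick in }J_2,\text{ none in }J_1)\ge\sum_{n\in J_0}\sum_{n'\in J_2}u(n)f(n'-n)\ge c2^{-id}.$$
Since $\delta=1$, the set $C$ has at least two members. Impose the first event on one member, the second on another, and a tick in $J_1\cup J_2$ on the rest. This shows that the interval is terminal with probability at least $c2^{-i}$.

For $1\le j\le p/2$, let $M_j$ count the terminal rounds of levels $j,\dots,2j-1$. Then $M_j\le R_C(I)$ and
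$$EM_j\ge cj,\qquad EM_j^2\le j\sum_{i=j}^{2j-1}EZ_i^2\le Kj^3,\qquad P(M_j>0)\le K/j.$$
The last bound gives $E[M_j;\,M_j<\theta j^2]\le K\theta j$. For a small constant $\theta$, the Cauchy–Schwarz inequality therefore yields
$$cj\le E[M_j;\,M_j\ge\theta j^2]\le\big(Kj^3\,P(M_j\ge\theta j^2)\big)^{1/2}.$$
Thus $P(R_C(I)\ge\theta j^2)\ge c/j$. Taking $j=\lceil\sqrt{y/\theta}\,\rceil$ completes the proof. ∎
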